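\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\title{\LARGE\bf A short proof of the Liang--Amini feedback stabilization theorem, in corrected form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Amini gave conditions under which a quantum system subject to non-demolition measurements is exponentially stabilized toward a target subspace by a feedback computed from a filter with a wrong initial state and wrong parameters. The filter is either a full density matrix or a simplified vector of populations. We give one short proof for both filters. It studies the compact set of initial conditions from which stabilization has probability zero, and it needs neither the support theorem, nor a rank analysis, nor recurrence estimates. The feedback is assumed Lipschitz. The printed statements are false without some amendments, as we show by examples. A square must be restored in the rate, and the full filter must start off the target. For the simplified filter, the transfer term must preserve the simplex, connect every level to the target and vanish superlinearly there, and one inequality must be corrected. With these amendments we prove every case of both theorems. Several of their other hypotheses are not needed, and the better of their two rates always holds.
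\end{abstract}

\section{Introduction}
A continuously observed open quantum system is described by a stochastic master equation for its conditional state~\cite{BG}. When the measurements are of quantum non-demolition (QND) type, this state collapses exponentially fast onto a random common eigenspace of the measurement operators~\cite{BP}. A feedback acting through the Hamiltonian can force the collapse onto a prescribed eigenspace~\cite{MvH,LAM19}.

In practice the controller knows neither the initial state nor the exact parameters, so it runs a mismatched filter. Liang, Amini and Mason~\cite{LAM21} studied the resulting closed loop for spin systems. A full filter is also costly, and Cardona, Sarlette and Rouchon~\cite{CSR} proposed to propagate approximate populations only. Liang and Amini~\cite{LA} treat several channels and target subspaces. Their main result, \cite[Theorem~4.2]{LA}, is almost sure exponential stabilization by such a simplified filter. It is modelled on their Theorem~3.11 for the full filter. All our references to~\cite{LA} concern the arXiv text of May 2022.

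The argument in~\cite{LA} estimates exit times near the wrong equilibria, steers a deterministic control system, and applies the support theorem to obtain recurrence. Eigenvalue perturbation and Wong--Zakai approximation are used to reach states of full rank, where a local Lyapunov function is smooth. The scheme of recurrence followed by local contraction is also that of the later works~\cite{LOT,LD} and of the review~\cite{LZGD}. The closest of these is by Liang and Dong~\cite{LD}, who combine a logarithmic exit estimate, controlled preparation and a support argument. They allow time-varying perturbations, which we do not consider. Their feedback is positive away from the target, so it cannot vanish near the target as it does in two of the three cases of~\cite[Theorem~4.2]{LA}.

We work instead with the set $F$ of initial conditions from which stabilization has probability zero. This set is compact, and it is preserved by a group that rescales the populations. Minimizing ratios of populations over $F$ shows that at every point of $F$ the filter is exactly at the target and the system is orthogonal to it. A zero--one law then finishes the proof. The argument consists of five short lemmas, shared by the two filters, and uses only the textbook facts of Appendix~\ref{app:tools}.

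The two theorems of~\cite{LA} cannot be proved verbatim, because they have counterexamples. Theorems~\ref{thm:full} and~\ref{thm:simple} are their corrected forms, for Lipschitz feedback. Remarks~\ref{rem:full} and~\ref{rem:simple} list the amendments, and Section~\ref{sec:examples} shows that none can be omitted. Three of them concern the transfer term of the simplified filter: preservation of the simplex, connection to the target and superlinear decay. These three also follow from the assumptions made in~\cite[A4, A5]{LD}.

Several ingredients are known.
\begin{itemize}
\item Exponential formulas for the populations are used in open loop in~\cite{BP}. Lemma~\ref{lem:local} combines them with the Lyapunov--Perron argument for stability in the first approximation.
\item Passing from local attraction to almost sure convergence by a zero--one law is a standard device. Compare the extinction results in~\cite{BS}.
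\item The invariance of a closed invariant set under the noise flows is a special case of results in~\cite{SV,BQRT}. Removing commuting noise by its flow goes back to~\cite{Doss,Sus}.
\item Propagation of the kernel of the state appears in~\cite{LAM19,LA,LD}. Our assumption \textbf{A1} and the numbers $\hat\lambda_j(h_n)$ occur in~\cite{LD}.
\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:general} proves a general theorem and applies it to the full filter. Section~\ref{sec:simple} applies it to the simplified filter, and Section~\ref{sec:examples} contains the examples.

\smallskip
\textbf{Notations.} We write $x\cdot y$ and $|x|$ for the Euclidean product and norm, $\|\cdot\|$ for the Hilbert--Schmidt norm, and $[m]=\{1,\dots,m\}$. Interiors of convex sets are relative to their affine hulls. The letter $C$ denotes a finite constant that may change from line to line.

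\section{Stochastic dynamical model}\label{sec:model}
Let $\mathcal H=\mathcal H_0\oplus\dots\oplus\mathcal H_{M-1}$ be finite dimensional, with $M\ge2$ and nonzero orthogonal projections $P_n$. The target is $\mathcal H_0$; its index is called $\bar n$ in~\cite{LA}. The free Hamiltonian $H_0$ is a real combination of the $P_n$, and the control Hamiltonian $H_1$ is Hermitian. The measurement operators are $L_k=\sum_n l_{k,n}P_n$ for $k\in[m]$. Put $a_{k,n}=\mathrm{Re}\,l_{k,n}$. As in~\cite[Section~2]{LA}, the measurements distinguish the subspaces: the vectors $(a_{k,n})_{k\in[m]}$ are pairwise distinct.

The state $\rho$ lies in the set $\mathcal S$ of density matrices and satisfies
\begin{equation}\label{eq:sme}
\begin{split}
d\rho={}&-i[\omega H_0+uH_1,\rho]\,dt+\sum_k\gamma_k\big(L_k\rho L_k^*-\tfrac12L_k^*L_k\rho-\tfrac12\rho L_k^*L_k\big)dt\\
&+\sum_k\theta_k\big(L_k\rho+\rho L_k^*-\Tr((L_k+L_k^*)\rho)\rho\big)\big(dY-h(p)\,dt\big)_k ,
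\end{split}
\end{equation}
where
\begin{itemize}
\item $\gamma_k>0$, $\eta_k\in(0,1]$ and $\theta_k=\sqrt{\eta_k\gamma_k}$;
\item $p_n=\Tr(\rho P_n)$ are the populations, $h_n=(2\theta_ka_{k,n})_{k\in[m]}$ and $h(p)=\sum_np_nh_n$;
\item the record is $Y(t)=W(t)+\int_0^th(p(s))\,ds$, with $W$ a Wiener process in $\RR^m$.
\end{itemize}
The controller uses parameters $\hat\omega,\hat\gamma_k,\hat\eta_k$, which define $\hat\theta_k$, $\hat h_n$ and $\hat h(\cdot)$ in the same way. Its state is denoted by $z\in\mathcal Z$, and the feedback $u=u(z)$ is a real Lipschitz function. There are two choices.
\begin{itemize}
\item \emph{Full filter.} Here $\mathcal Z=\mathcal S$, and $z=\hat\rho$ solves~\eqref{eq:sme} with the hatted parameters and the same record $Y$. Its populations are $q_n=\Tr(\hat\rho P_n)$.
\item \emph{Simplified filter.} Here $\mathcal Z$ is the simplex $\mathcal D$ with vertices $e_0,\dots,e_{M-1}$, and $z=q$ solves~\eqref{eq:q} below with $\hat b_n=u(q)(\Gamma q)_n$. The matrix $\Gamma$ is real and its columns sum to zero.
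\end{itemize}
In both cases
\begin{align}
dp_n&=b_n\,dt+p_n(h_n-h(p))\cdot(dY-h(p)\,dt),\label{eq:p}\\
dq_n&=\hat b_n\,dt+q_n(\hat h_n-\hat h(q))\cdot(dY-\hat h(q)\,dt),\label{eq:q}
\end{align}
where $b_n=-u\Tr(i[H_1,\rho]P_n)$ and, for the full filter, $\hat b_n=-u\Tr(i[H_1,\hat\rho]P_n)$. Since $\|\rho P_n\|^2\le p_n$ and $\sum_nb_n=0$,
\begin{equation}\label{eq:b}
|b_n|\le C|u|\sqrt{1-p_0}\quad\text{for all }n.
\end{equation}
For the full filter the same bound holds with $\hat b_n$ and $q_0$. For the simplified filter we always assume:
\begin{itemize}
\item[\textbf{A0}:] (1) $u(q)(\Gamma q)_n\ge0$ whenever $q\in\mathcal D$ and $q_n=0$.\\
(2) For each $n\ge1$ there is a chain $0=n_0,n_1,\dots,n_l=n$ with all $\Gamma_{n_{i-1},n_i}\ne0$.
\end{itemize}

The pair $X=(\rho,z)$ solves an equation $dX=f(X)\,dt+\sigma(X)\,dW$ with Lipschitz coefficients on the compact set $\mathcal S\times\mathcal Z$. It stays in this set, and a filter started in the interior of $\mathcal Z$ stays in the interior (Lemma~\ref{lem:inv}). We write $\PP_x$ when $X(0)=x$.

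\subsection{Preliminary notions: target set and stochastic stability}
The target set is $\mathcal T=\{p_0=q_0=1\}$. It is \emph{stable in probability} if, for each neighbourhood of $\mathcal T$, the probability of never leaving it tends to $1$ as $X(0)$ tends to $\mathcal T$. Let $\mathbf d$ be $\|\rho-P_0\rho P_0\|$ plus either $\|\hat\rho-P_0\hat\rho P_0\|$ or $|q-e_0|$, according to the filter. The \emph{sample Lyapunov exponent} is $\limsup_{t\to\infty}t^{-1}\log\mathbf d(X(t))$. Almost sure exponential stability means that it is negative almost surely. From $\rho-P_0\rho P_0=(\mathbf I-P_0)\rho+P_0\rho(\mathbf I-P_0)$ we get
\begin{equation}\label{eq:dist}
\mathbf d\le C\sqrt{2-p_0-q_0}.
\end{equation}

\subsection{Ratios of populations}
For $v\in\RR^m$ set
\[
g_n=h_n-h_0,\qquad \lambda_n(v)=g_n\cdot(v-h_0)-\tfrac12|g_n|^2=\tfrac12\big(|v-h_0|^2-|v-h_n|^2\big).
\]
Where $p_0>0$, set
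\[
\pi_n=\frac{p_n}{p_0},\qquad r_n=\frac{b_n-\pi_nb_0}{p_0},\qquad R=\sum_{n\ge1}\pi_n=\frac1{p_0}-1,
\]
and put $R=\infty$ where $p_0=0$. It\^o's formula gives $d\pi_n=\pi_ng_n\cdot(dY-h_0\,dt)+r_n\,dt$. Hence, as long as $p_0>0$,
\begin{equation}\label{eq:voc}
\begin{gathered}
\pi_n(t)=e^{\Phi_n(t)}\Big(\pi_n(0)+\int_0^te^{-\Phi_n(s)}r_n(s)\,ds\Big),\\
\Phi_n(t):=g_n\cdot(Y(t)-th_0)-\tfrac t2|g_n|^2.
\end{gathered}
\end{equation}
Define $\hat g_n,\hat\lambda_n,\hat\pi_n,\hat r_n,\hat R,\hat\Phi_n$ in the same way from $\hat h$, $q$ and $\hat b$. They satisfy~\eqref{eq:voc} too.

\section{Feedback stabilization toward the target subspace}\label{sec:general}
We make the following assumptions on the control Hamiltonian, the feedback and the parameters.
\begin{itemize}
\item[\textbf{A1}:] No proper subspace of $\mathcal H$ contains $\mathcal H_0$ and is invariant under $H_1$ and all the $P_n$.
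\item[\textbf{A2}:] $u\ne0$ wherever $q_n=1$ for some $n\ge1$. For some $\kappa>0$, we have $|u|\le C(1-q_0)^{1/2+\kappa}$ and $|\hat b_n|\le C(1-q_0)^{1+\kappa}$ for all $n$.
\item[\textbf{A3}:] $\Lambda:=\min_{n\ge1}\min\{-\lambda_n(h_0),-\hat\lambda_n(h_0)\}>0$.
\end{itemize}
Since $-\lambda_n(h_0)=|g_n|^2/2>0$, assumption \textbf{A3} says only that the true signal $h_0$ of the target is closer to $\hat h_0$ than to any other $\hat h_n$.

\begin{theorem}\label{thm:general}
Consider either filter. Assume \textup{\textbf{A1}--\textbf{A3}}, together with \textup{\textbf{A0}} for the simplified filter, and one of the following.
\begin{enumerate}
\item[(a)] Some $w\in\RR^m$ satisfies $w\cdot g_n<0$ and $w\cdot\hat g_n<0$ for all $n\ge1$. Moreover, $\hat\lambda_j(h_n)>0$ for all $j,n\ge1$.
\item[(b)] The feedback vanishes on a neighbourhood of $\{q_0=1\}$. Moreover, $\max_{j\ge1}\hat\lambda_j(h_n)>0$ for all $n\ge1$, and
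\begin{equation}\label{eq:drift}
\hat b_0+\frac{q_0}2\sum_nq_n|\hat g_n|^2>0\quad\text{whenever }0<q_0<1\text{ and }\sum_nq_n\hat g_n=0 .
\end{equation}
\end{enumerate}
Then $\mathcal T$ is stable in probability. For every $\rho(0)\in\mathcal S$ and $z(0)\in\mathrm{int}(\mathcal Z)$, the event
\[
G=\Big\{\limsup_{t\to\infty}\tfrac1t\log\big(2-p_0(t)-q_0(t)\big)\le-\Lambda\Big\}
\]
has probability one, so the sample Lyapunov exponent is at most $-\Lambda/2$. In case (a), the condition on $z(0)$ can be weakened to $q_0(0)<1$.
\end{theorem}

Let
\[
F=\{x\in\mathcal S\times\mathcal Z:\ \PP_x(G)=0\}.
\]
The proof has three steps.
\begin{enumerate}
\item Near $\mathcal T$, the event $G$ is likely (Lemma~\ref{lem:local}).
\item Trajectories outside $G$ approach $F$, and $F\subset\{p_0=0,\ q_0=1\}$ (Lemmas~\ref{lem:F}--\ref{lem:where}).
\item Almost no trajectory approaches the latter set (Lemma~\ref{lem:repel}).
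\end{enumerate}
These five lemmas are stated under the assumptions of the theorem.

\subsection{Attraction near the target}
Put $S=R+\hat R$, so that $\mathcal T=\{S=0\}$ and $2-p_0-q_0\le S$.

\begin{lemma}\label{lem:local}
Let $\varepsilon>0$. For all small $\delta>0$, if $S(x)<\delta^{1+\kappa}$ then
\[
\PP_x\big(G\text{ holds and }S(t)<\delta\text{ for all }t\big)\ge1-\varepsilon .
\]
\end{lemma}
\begin{proof}
On $\{S\le1\}$, \textbf{A2} and~\eqref{eq:b} give $|r_n|+|\hat r_n|\le CS^{1+\kappa}$. Also $|h(p)-h_0|\le CS$. Choose $\mu,\nu>0$ with
\[
\mu+\nu<\Lambda<(1+\kappa)\mu-\nu .
\]
Let $N(t)=|W(t)|\max_n\max\{|g_n|,|\hat g_n|\}$. Since $N(t)/t\to0$, there is $c$ such that the event $\{N(t)\le c+\nu t\text{ for all }t\}$ has probability at least $1-\varepsilon$. We work on this event.

Take $\delta<1$, and let $\tau$ be the first time at which $S(t)\ge\delta e^{-\mu t}$. We have
\[
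\Phi_n(t)=t\lambda_n(h_0)+g_n\cdot W(t)+\int_0^tg_n\cdot(h(p)-h_0)\,ds,
\]
and up to time $\tau$ the integral is bounded by a constant. Thus, for $n\ge1$ and $s\le t\le\tau$,
\[
\Phi_n(t)-\Phi_n(s)\le C-\Lambda(t-s)+N(t)+N(s),
\]
and likewise for $\hat\Phi_n$. By~\eqref{eq:voc}, for $t\le\tau$,
\begin{equation}\label{eq:boot}
S(t)\le Ce^{-\Lambda t+N(t)}\Big(S(0)+\int_0^te^{\Lambda s+N(s)}S(s)^{1+\kappa}ds\Big)\le C'\delta^{1+\kappa}e^{-\Lambda t+N(t)},
\end{equation}
with $C'$ independent of $\delta$. If $C'e^c\delta^\kappa<1$, the right-hand side is less than $\delta e^{-\mu t}$, so $\tau=\infty$. Then~\eqref{eq:boot} holds for all $t$, which implies $G$.
\end{proof}

\subsection{The set from which stabilization fails}
For $y\in\RR^m$, let $\Psi_y$ be the time-one map of the equation $\dot x=\sigma(x)y$, with $\sigma$ extended as in Appendix~\ref{app:inv}. It is jointly continuous in $(y,x)$, and its inverse is $\Psi_{-y}$.

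\begin{lemma}\label{lem:F}
\begin{enumerate}
\item[(1)] The set $F$ is compact and disjoint from $\mathcal T$. A trajectory started in $F$ stays in $F$ almost surely.
\item[(2)] From any initial point, almost surely, either $G$ holds or all limit points of $X(t)$ lie in $F$.
\item[(3)] Each $\Psi_y$ maps $F$ onto $F$, and acts there on the populations by
\begin{equation}\label{eq:tilt}
p_n\mapsto\frac{p_ne^{y\cdot g_n}}{\sum_jp_je^{y\cdot g_j}},\qquad q_n\mapsto\frac{q_ne^{y\cdot\hat g_n}}{\sum_jq_je^{y\cdot\hat g_j}}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi(x)=\PP_x(G)$. By Lemma~\ref{lem:local}, $\varphi\ge1/2$ on an open set $U\supset\mathcal T$. The event $G$ is shift invariant, so $\varphi(X(t))=\PP_x(G\,|\,\mathcal F_t)$ by the Markov property.

If $\varphi(x)>0$, then $\PP_x(X(t)\in U)>0$ for some $t$. This probability is lower semicontinuous in $x$, and it is at most $2\varphi(x)$. So $\varphi$ is bounded away from zero near each point outside $F$. In particular $F$ is closed. If $\varphi(x)=0$, then almost surely $\varphi(X(t))=0$ for all rational $t$, which gives (1). By L\'evy's zero--one law, $\varphi(X(t))\to0$ almost surely outside $G$, which gives (2).

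For (3), start at $x\in F$ and replace $W(t)$ by $W(t)+ty/\varepsilon$ on $[0,\varepsilon]$. The new law is equivalent to the old one, so the new solution $X^\varepsilon$ also stays in $F$. The process $Z(s)=X^\varepsilon(\varepsilon s)$ solves
\[
dZ=\sigma(Z)y\,ds+\varepsilon f(Z)\,ds+\sqrt\varepsilon\,\sigma(Z)\,d\widetilde W
\]
for a Wiener process $\widetilde W$. By Gronwall's inequality, $Z(1)\to\Psi_yx$ in $L^2$ as $\varepsilon\to0$. Hence $\Psi_yx\in F$ for every $y$. Along the flow, $\dot p_n=p_n(h_n-h(p))\cdot y$, and similarly for $q$. Solving these equations gives~\eqref{eq:tilt}.
\end{proof}

\begin{lemma}\label{lem:dense}
Every $x\in F$ with $q_0<1$ is a limit of points of $F$ at which $p_0q_0>0$.
\end{lemma}
\begin{proof}
Among the indices with $q_j>0$, choose $j$ with $|\hat g_j|$ maximal. Then $j\ne0$, and $\hat g_j\cdot\hat g_n<|\hat g_j|^2$ for every other $n$ with $q_n>0$. By~\eqref{eq:tilt}, $q_j\to1$ along $\Psi_{s\hat g_j}x$ as $s\to\infty$. By \textbf{A2} and compactness, $u\ne0$ at this point for large $s$. The maps $\Psi_y$ are homeomorphisms of $F$ that preserve $\{p_0q_0>0\}$. We may therefore assume that $u\ne0$ at $x$. Start the process at $x$.

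Fix a time interval $I$ with distinct rational endpoints. Let $E$ be the event that $u\ne0$ and $p_0=0$ throughout $I$. Consider the subspace
\[
V=\{\xi\in\mathcal H:\ \rho(t)\xi=0\text{ for all }t\in I,\text{ almost surely on }E\}.
\]
It contains $\mathcal H_0$. If $\xi\in V$, the diffusion coefficients and the drift of $\rho\xi$ vanish on $I$, almost surely on $E$. By~\eqref{eq:sme}, the diffusion coefficients reduce to $\theta_k\rho L_k^*\xi$. So $V$ is invariant under the $L_k^*$. It is then invariant under the $P_n$, which are polynomials in the $L_k^*$. The drift now reduces to $iu\rho H_1\xi$, so $V$ is invariant under $H_1$. By \textbf{A1}, $V=\mathcal H$. Since $\rho\ne0$, the event $E$ is null.

The same holds with $q_0$ in place of $p_0$. For the full filter the proof is identical. For the simplified filter, let $V$ consist of the $\xi\in\RR^M$ such that $\xi\cdot q=0$ on $I$, almost surely on $E$. It contains $e_0$. The diffusion coefficients in~\eqref{eq:q} make $V$ invariant under the matrices $\mathrm{diag}(a_{k,0},\dots,a_{k,M-1})$, hence under the coordinate projections. The drift makes it invariant under $\Gamma^{\top}$. By \textbf{A0}(2), $V=\RR^M$, and $E$ is again null.

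Almost surely, $u\ne0$ on an initial time interval. We have shown that the open sets $\{t:p_0(t)>0\}$ and $\{t:q_0(t)>0\}$ are dense in this interval. So is their intersection. Since $X(t)\in F$ and $X(t)\to x$ as $t\to0$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:where}
$F\subset\{p_0=0,\ q_0=1\}$.
\end{lemma}
\begin{proof}
\emph{Case (a).} If $p_0q_0>0$ at some $x\in F$, then $S(\Psi_{sw}x)\to0$ as $s\to\infty$ by~\eqref{eq:tilt}. This contradicts Lemma~\ref{lem:F}. So $p_0q_0=0$ on $F$. Lemma~\ref{lem:dense} then gives $q_0=1$ on $F$, and hence $p_0=0$.

\emph{Case (b).} We first record a minimum principle. Let $\varepsilon\ge0$; when $\varepsilon=0$, terms multiplied by $\varepsilon$ are omitted. Suppose that the restriction of $\hat R+\varepsilon R$ to $F$ has a finite local minimum at $x$. Then, at $x$,
\begin{equation}\label{eq:min}
\sum_{n\ge1}\big(\hat\lambda_n(v)\hat\pi_n+\hat r_n\big)+\varepsilon\sum_{n\ge1}\big(\lambda_n(v)\pi_n+r_n\big)\ge0\quad\text{for all }v\in\RR^m .
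\end{equation}
Indeed, the continuous path $t\mapsto\Psi_{tv-Y(t)}X(t)$ starts at $x$ and stays in $F$. By~\eqref{eq:voc} and~\eqref{eq:tilt}, for small $t$ the ratio $\hat\pi_n$ along this path equals
\[
e^{t\hat\lambda_n(v)}\Big(\hat\pi_n(0)+\int_0^te^{-\hat\Phi_n(s)}\hat r_n(s)\,ds\Big),
\]
and similarly for $\pi_n$. Differentiating at $t=0$ gives~\eqref{eq:min}.

Choose $\delta>0$ such that $u=0$ on $\{\hat R<\delta\}$. Suppose that some point of $F$ has $\hat R<\delta$ and $p_0>0$. For small $\varepsilon>0$, the minimum of $\hat R+\varepsilon R$ over $F$ is then less than $\delta$. At a minimizer $u=0$, so $r_n=\hat r_n=0$. Taking $v=h_0$ in~\eqref{eq:min} gives $-\Lambda(\hat R+\varepsilon R)\ge0$. Thus the minimizer lies in $\mathcal T$, which is impossible. We conclude that $p_0=0$ on $F\cap\{\hat R<\delta\}$.

It remains to show that $F'=F\cap\{q_0<1\}$ is empty. By the last conclusion and Lemma~\ref{lem:dense}, $F'=F\cap\{\hat R\ge\delta\}$. So $F'$ is compact and open in $F$. If it is not empty, $\hat R$ has a minimum on it, which is finite by Lemma~\ref{lem:dense}. At a minimizer $0<q_0<1$, and~\eqref{eq:min} holds with $\varepsilon=0$. A nonnegative affine function of $v$ is constant, so $\sum_nq_n\hat g_n=0$. Now take $v=\hat h_0$ and use $\sum_{n\ge1}\hat r_n=-\hat b_0/q_0^2$. This gives
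\[
\hat b_0+\frac{q_0}2\sum_nq_n|\hat g_n|^2\le0,
\]
contrary to~\eqref{eq:drift}.
\end{proof}

\subsection{Instability of the wrong estimate}
\begin{lemma}\label{lem:repel}
For the initial conditions of Theorem~\ref{thm:general}, the event $E=\{p_0(t)\to0,\ q_0(t)\to1\}$ is null.
\end{lemma}
\begin{proof}
\emph{Case (a).} Put $\bar q_j=q_j/(1-q_0)$ and $\bar g=\sum_{j\ge1}\bar q_j\hat g_j$. By~\eqref{eq:q},
\[
d\log(1-q_0)=\Big(q_0\,\bar g\cdot(h(p)-\hat h(q))-\tfrac12q_0^2|\bar g|^2-\frac{\hat b_0}{1-q_0}\Big)dt+q_0\,\bar g\cdot dW .
\]
The coefficients are bounded by \textbf{A2}, so $q_0$ never reaches $1$ and the martingale term is $o(t)$. We have $|\bar g|^2\le\sum_{j\ge1}\bar q_j|\hat g_j|^2$, and each $\hat\lambda_j$ is affine. Hence on $E$ the drift is at least
\[
\sum_{j\ge1}\bar q_j\hat\lambda_j(h(p))+o(1)\ \ge\ \min_{j,n\ge1}\hat\lambda_j(h_n)+o(1).
\]
So $\log(1-q_0)\to+\infty$ almost surely on $E$, and $E$ is null.

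\emph{Case (b).} On $E$, the feedback is zero from some time on, so the martingale part of each $p_n$ is bounded. It therefore converges, and its bracket $\int_0^\infty p_n^2|h_n-h(p)|^2dt$ is finite. Thus $p(t)$ converges. Choose $n\ge1$ with $\lim p_n>0$. Then $h(p(t))\to h_n$, and so $Y(t)/t\to h_n$.

Choose $j$ with $\hat\lambda_j(h_n)>0$. Then $\hat\Phi_j(t)=t\hat\lambda_j(Y(t)/t)\to+\infty$. By~\eqref{eq:voc}, $e^{-\hat\Phi_j}\hat\pi_j$ is eventually constant. The constant is positive because the filter stays in the interior. So $\hat\pi_j\to\infty$, which is incompatible with $q_0\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Lemma~\ref{lem:local} gives stability in probability. By Lemmas~\ref{lem:F}(2) and~\ref{lem:where}, $(p_0,q_0)\to(0,1)$ almost surely outside $G$. By Lemma~\ref{lem:repel}, $G$ has probability one. The bound on the exponent follows from~\eqref{eq:dist}.
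\end{proof}

\subsection{Application of Theorem~\ref{thm:general}: explicit conditions and the full filter}\label{sec:explicit}
We now pass to the conditions used in~\cite{LA}. As there, no $L_k$ has all its $a_{k,n}$ equal. Let $\underline\ell_k$ and $\bar\ell_k$ be the smallest and largest nonzero values of $|a_{k,i}-a_{k,j}|$. Put
\begin{gather*}
c_{k,n}=a_{k,n}-a_{k,0},\qquad T_{k,n}=\theta_ka_{k,n}-\hat\theta_ka_{k,0},\qquad\chi_k=\theta_k/\hat\theta_k,\\
\beta=\min_k\theta_k^2\underline\ell_k^2,\qquad\hat\beta=\min_k\hat\theta_k^2\underline\ell_k^2,\qquad B=4\sum_k\bar\ell_k|a_{k,0}|\,\hat\theta_k|\theta_k-\hat\theta_k|,\\
C_0=\tfrac12\min\{\beta,\hat\beta-B\},\qquad K=\frac{\min\{\beta,\hat\beta\}}{2(M-1)}.
\end{gather*}
The conditions are the following.
\begin{itemize}
\item[\textbf{H3}:] For every vector $\xi$ of a fixed basis diagonalizing the $P_n$, the vectors $H_1^l\xi$ and $L_k^*H_1^l\xi$, with $l\ge0$ and $k\in[m]$, span $\mathcal H$.
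\item[\textbf{P}:] $B<\hat\beta$.
\item[\textbf{E}:] For each $k$, the $c_{k,n}$ are all nonnegative or all nonpositive.
\item[\textbf{I1}:] $D:=\sum_k\hat\theta_k\min_{j,n\ge1}c_{k,j}T_{k,n}>\sum_k\hat\theta_k^2\max_nc_{k,n}^2$.
\item[\textbf{I2}:] $(1-\chi_k)(\underline\ell_k^2+|a_{k,0}|\bar\ell_k)<\underline\ell_k^2/2$ for each $k$.
\end{itemize}
Condition \textbf{P} is~\cite[(19)]{LA} with $\underline\ell_k$ squared. Condition \textbf{E} is written there as ``$\overline C_{k,\bar n}\le0$ or $\underline C_{k,\bar n}\ge0$''. Condition \textbf{I1} is~\cite[(6)]{LA}: there the $T_{k,n}$, $n\ge1$, have one sign for each $k$, and the four sums defining $D_{\bar n}$ evaluate our minimum in the four sign configurations. Finally, \textbf{I2} is the left inequality of~\cite[(8)]{LA}. It also follows from~\cite[(9)]{LA}, which forces $\chi_k\ge1$.

\begin{lemma}\label{lem:dict}
\begin{enumerate}
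\item[(1)] \textup{\textbf{H3}} implies \textup{\textbf{A1}}.
\item[(2)] \textup{\textbf{P}} implies $\Lambda/2\ge C_0+K>0$.
\item[(3)] \textup{\textbf{E}} gives a vector $w$ as in (a), and implies~\eqref{eq:drift}.
\item[(4)] \textup{\textbf{I1}} implies $\hat\lambda_j(h_n)>0$ for all $j,n\ge1$.
\item[(5)] \textup{\textbf{P}} and \textup{\textbf{I2}} imply $\hat\lambda_n(h_n)>0$ for all $n\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), take a basis vector $\xi\in\mathcal H_0$. For (3), take $w_k=\pm1$ with $w_kc_{k,n}\le0$ for all $n$. Then $w\cdot\sum_nq_n\hat g_n<0$ when $q_0<1$, so~\eqref{eq:drift} is void. The other claims follow from the identity
\[
\hat\lambda_j(h_n)=\sum_k\big(4\hat\theta_kc_{k,j}T_{k,n}-2\hat\theta_k^2c_{k,j}^2\big).
\]
For $j,n\ge1$ this is at least $4D-2\sum_k\hat\theta_k^2\max_ic_{k,i}^2$, which gives (4).

For $n=0$ the identity gives $-\hat\lambda_j(h_0)\ge2\hat\beta-B$. Also $-\lambda_j(h_0)\ge2\beta$. Hence
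\[
\Lambda/2\ge\min\{\beta,\hat\beta-B/2\}\ge\tfrac12\min\{\beta,\hat\beta-B\}+\tfrac12\min\{\beta,\hat\beta\}\ge C_0+K,
\]
which gives (2).

For $j=n$, the $k$-th term is $4\hat\theta_k^2[(\chi_k-\frac12)c_{k,n}^2+(\chi_k-1)a_{k,0}c_{k,n}]$. It vanishes if $c_{k,n}=0$. Condition \textbf{I2} forces $\chi_k>\frac12$, so otherwise the bracket is at least
\[
(\chi_k-\tfrac12)\underline\ell_k^2-|\chi_k-1|\,|a_{k,0}|\bar\ell_k .
\]
If $\chi_k<1$, this is positive by \textbf{I2}. If $\chi_k\ge1$, it is positive because \textbf{P} gives $|\chi_k-1||a_{k,0}|\bar\ell_k<\underline\ell_k^2/4$. Some $c_{k,n}$ is nonzero, so (5) follows.
\end{proof}

\begin{theorem}\label{thm:full}
Consider the full filter, with a Lipschitz feedback that is nonzero wherever $q_n=1$ for some $n\ge1$. Assume \textup{\textbf{H3}}, \textup{\textbf{P}} and one of the following.
\begin{enumerate}
\item[(i)] \textup{\textbf{E}} and \textup{\textbf{I1}} hold, $|u|\le C(1-q_0)^\alpha$ with $\alpha>1/2$, and $q_0(0)<1$.
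\item[(ii)] \textup{\textbf{I2}} and~\eqref{eq:drift} hold, $u$ vanishes near $\{q_0=1\}$, and $\hat\rho(0)>0$.
\end{enumerate}
Then, for every $\rho(0)\in\mathcal S$, the sample Lyapunov exponent is almost surely at most $-\Lambda/2\le-C_0-K<0$.
\end{theorem}
\begin{proof}
Assumption \textbf{A2} follows from~\eqref{eq:b} applied to $\hat\rho$. Lemma~\ref{lem:dict} supplies the other assumptions of Theorem~\ref{thm:general}, with (a) in case (i) and (b) in case (ii).
\end{proof}

\begin{remark}\label{rem:full}
This is~\cite[Theorem~3.11]{LA} with two amendments. The numbers $\underline\ell_k$ are squared in \textbf{P} and $C_0$, as they are in the computation made there, and starts with $q_0(0)=1$ are excluded. We have also made explicit the regularity of $u$, which that statement leaves implicit.

Condition~\eqref{eq:drift} follows from~\cite[(18)]{LA}. Hypothesis H4 of~\cite{LA} forbids complete integral curves inside $\{u=0\}$. We use it only for the constant curves with $q_n=1$, $n\ge1$. We do not use an inefficient detector, condition~\cite[(17)]{LA}, or hypothesis (ii) of~\cite[Lemma~3.8]{LA}.
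\end{remark}

\section{Stabilization by the simplified filter}\label{sec:simple}
We can now prove the main result. Let $\mathsf V_k(q)=\sum_nq_na_{k,n}^2-(\sum_nq_na_{k,n})^2$.

\begin{theorem}\label{thm:simple}
Consider the simplified filter, with a Lipschitz feedback such that $u(e_n)\ne0$ for $n\ge1$. Assume \textup{\textbf{A0}}, \textup{\textbf{H3}}, \textup{\textbf{P}} and one of the following.
\begin{enumerate}
\item[(i)] \textup{\textbf{E}} and \textup{\textbf{I1}} hold, and $|u|\le C(1-q_0)^\alpha$, where $\alpha>1/2$ if $\Gamma e_0=0$ and $\alpha>1$ otherwise.
\item[(ii)] \textup{\textbf{E}} and \textup{\textbf{I2}} hold, and $u$ vanishes near $e_0$.
\item[(iii)] \textup{\textbf{I2}} holds, $u$ vanishes near $e_0$, and
\begin{equation}\label{eq:driftq}
-u(q)(\Gamma q)_0<2q_0\sum_k\hat\theta_k^2\,\mathsf V_k(q)
\end{equation}
for every $q\in\mathcal D$ such that $0<q_0<1$ and $\sum_nq_na_{k,n}=a_{k,0}$ for all $k$.
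\end{enumerate}
Then, for every initial state in $\mathcal S\times\mathrm{int}(\mathcal D)$, the sample Lyapunov exponent is almost surely at most $-\Lambda/2\le-C_0-K<0$.
\end{theorem}
\begin{proof}
Assumption \textbf{A2} follows from $|\hat b_n|\le|u|\big(|\Gamma e_0|+C(1-q_0)\big)$. Where $\sum_nq_n\hat g_n=0$, we have $\sum_nq_n|\hat g_n|^2=4\sum_k\hat\theta_k^2\mathsf V_k(q)$. So~\eqref{eq:driftq} is~\eqref{eq:drift}. Lemma~\ref{lem:dict} supplies the other assumptions of Theorem~\ref{thm:general}, with (a) in case (i) and (b) in cases (ii) and (iii).
\end{proof}

\begin{remark}\label{rem:simple}
This is~\cite[Theorem~4.2]{LA} with the following amendments.
\begin{enumerate}
\item The numbers $\underline\ell_k$ are squared, as in Remark~\ref{rem:full}.
\item Assumption \textbf{A0} is added. Its first part is equivalent to the invariance of the simplex, which~\cite[Lemma~4.1]{LA} asserts.
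\item In (i), the printed range $\alpha>1/2$ becomes $\alpha>1$ when $\Gamma e_0\ne0$.
\item Inequality~\eqref{eq:driftq} is the analogue of the full-filter condition~\cite[(18)]{LA}. The printed version~\cite[(24)]{LA} lacks the minus sign and is imposed on the open simplex only. It also has a misprinted index in the variance $\mathsf V_k$.
\end{enumerate}
On the other hand, we do not need hypothesis H4$'$ of~\cite{LA} on integral curves, an inefficient detector, or condition~\cite[(17)]{LA}. The bound $-C_0-K$, stated there only under \textbf{E}, holds in all three cases.
\end{remark}

Assumption \textbf{A0} holds if $u\ge0$ and $\Gamma$ is the matrix of~\cite{CSR}, whose off-diagonal entries are $\Gamma_{n,j}=\|P_nH_1P_j\|^2$. Part (1) is clear. For part (2), the sum of the subspaces $\mathcal H_n$ joined to $\mathcal H_0$ by a chain is invariant under $H_1$ and the $P_n$, so it equals $\mathcal H$ by \textbf{A1}. See also~\cite[Lemma~4.6]{LD}.

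\section{Examples}\label{sec:examples}
The three-qubit system simulated in~\cite[Section~5]{LA} falls under Theorem~\ref{thm:simple}(ii). There $(a_{1,n},a_{2,n})$ ranges over $\{\pm1,\pm3\}\times\{\pm1\}$, with target $(3,1)$. The parameters are $(\theta_1^2,\theta_2^2)=(0.55,0.4)$ and $(\hat\theta_1^2,\hat\theta_2^2)=(0.567,0.418)$. One finds $\Lambda=3.2$, so the exponent is at most $-1.6$. The bound reported there is $-0.1876$.

The rest of this section shows that the amendments cannot be omitted. It plays no part in the proofs above.

\begin{example}[The squares]
Replace $(L_k,\gamma_k,\hat\gamma_k)$ by $(sL_k,\gamma_k/s^2,\hat\gamma_k/s^2)$. The dynamics do not change, but without the squares $C_0\to\infty$ as $s\to0$. The exponent would then be $-\infty$. Yet in case (b), formula~\eqref{eq:voc} gives $t^{-1}\log\hat\pi_n(t)\to\hat\lambda_n(h_0)$, which is finite.
\end{example}

\begin{example}[A full filter started at the target]
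If $q_0(0)=1$, then $u$ is zero forever and $p_0$ is a martingale. So $p_0\to1$ with probability at most $p_0(0)$.
\end{example}

\begin{example}[Invariance of the simplex]
Suppose that $q_n=0$ and $u(q)(\Gamma q)_n<0$ at some $q\in\mathcal D$. Started there, $q_n$ becomes negative at once, by variation of constants in~\eqref{eq:q}. By continuity in the initial point, the filter also leaves $\mathcal D$ with positive probability from nearby interior points.
\end{example}

In the next three examples the $\mathcal H_n$ are lines, $H_0=0$ and all efficiencies equal $1/2$. The matrix $H_1$ is a Hermitian circulant with simple spectrum. Every basis vector is then cyclic for $H_1$, so \textbf{H3} holds. Also $a_{k,0}=0$, so $B=0$ and~\cite[(17), (19)]{LA} hold. In the open simplex, the zero set of $u$ is empty or equals $\{q_0\ge9/10\}$. It contains no complete integral curve of the drift or of a noise field, because some $\hat\pi_n$ would be a nonconstant exponential along it. So H4$'$ holds.

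\begin{example}[Connection to the target]
Take $L_1=\mathrm{diag}(0,1,2)$, $\theta>2\hat\theta$ and $\Gamma q=(0,q_2-q_1,q_1-q_2)$. Let $u\ge0$ be smooth, equal to $1$ on $\{q_0\le1/2\}$, and zero exactly on $\{q_0\ge9/10\}$. The printed hypotheses of case (ii) hold, but \textbf{A0}(2) fails.

First replace $u$ by the constant $1$. Integrate~\eqref{eq:sme} and divide by $t$. Almost surely, every limit point $\bar\rho$ of the time averages of $\rho$ annihilates the drift. Taking the trace against $\bar\rho$ gives $[L_1,\bar\rho]=0$, and then $[H_1,\bar\rho]=0$. So $\bar\rho=\mathbf I/3$, and the time average of $h(p)\ge0$ tends to $2\theta$. Moreover $d\log\hat R=\bar g\,dY-\frac12\bar g^2dt$ with $\bar g\in[2\hat\theta,4\hat\theta]$. Therefore
\[
\liminf_{t\to\infty}t^{-1}\log\hat R\ge4\theta\hat\theta-8\hat\theta^2>0 .
\]
By the Markov property, from some initial state with $q$ interior, $q_0$ stays below $1/2$ forever with positive probability. On that event the trajectory is also that of the true closed loop, which is therefore not stabilized.
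\end{example}

\begin{example}[The exponent $\alpha$]
Take $L_1=\mathrm{diag}(0,1)$, $\theta>\hat\theta$, $\Gamma q=(q_1-q_0,q_0-q_1)$ and $u=cq_1$ with $c>2\hat\theta^2$. Then \textbf{A0} and the printed hypotheses of case (i) hold, with $\alpha=1$. However,
\[
d\log\hat\pi_1=\big(c(1-\hat\pi_1)+4\theta\hat\theta p_1-2\hat\theta^2\big)dt+2\hat\theta\,dW .
\]
If $\hat\pi_1\to0$, the drift is eventually bounded below by a positive constant, which forces $\hat\pi_1\to\infty$. So $q\to e_0$ with probability zero.
\end{example}

\begin{example}[The sign and the domain in~\eqref{eq:driftq}]
Take $L_1=\mathrm{diag}(0,1,-1,0)$, $L_2=\mathrm{diag}(0,0,0,1)$, $\theta_k=\hat\theta_k=1$ and $(\Gamma q)_n=1-4q_n$. Condition~\eqref{eq:driftq} concerns the segment $J=\{q_1=q_2,\ q_3=0\}$. Let $u\ge0$ be smooth and vanish exactly on $\{q_0\ge9/10\}\cup(J\cap\{q_0\le1/4\})$. Then \textbf{A0} holds.

The segment $J$ misses the open simplex, so a condition imposed only there is void, whatever its sign. On $J$ we have $u(\Gamma q)_0\le0$, so~\eqref{eq:driftq} without its minus sign holds as well. In particular the printed hypotheses of case (iii) hold.

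The compact set $\{q_0^2=4q_1q_2\}$ misses the zeros of $u$. Multiply $u$ by a constant so that $u\ge3$ on it. The noise cancels in $\hat\pi_1\hat\pi_2$, and
\[
\frac{d}{dt}\log(\hat\pi_1\hat\pi_2)=-4+u\Big(\frac1{q_1}+\frac1{q_2}-\frac2{q_0}\Big).
\]
When $\hat\pi_1\hat\pi_2=1/4$, we have $1/q_1+1/q_2\ge4/q_0$, so the derivative is at least $2$. The filter therefore never leaves $\{\hat\pi_1\hat\pi_2>1/4\}$, and from there it cannot converge to $e_0$.
\end{example}

\section{Conclusion}
In their corrected forms, both stabilization theorems of~\cite{LA} follow from Theorem~\ref{thm:general}. Formula~\eqref{eq:voc} gives the local attraction and the rate. The same formula gives the minimum principle that locates the set $F$, so no hitting time has to be estimated and no state has to be shown to acquire full rank. The argument relies on the QND structure and on constant coefficients. We have not treated the perturbed models of~\cite{LOT,LD}.

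\appendix
\section{Stochastic tools}\label{app:tools}
Besides It\^o's formula, we use the following standard facts; see~\cite{RY}.
\begin{enumerate}
\item An It\^o equation with globally Lipschitz coefficients has a unique strong solution. The solution is Markov, and at each time it depends continuously in $L^2$ on the initial point.
\item On a bounded time interval, a Wiener process with a constant drift has a law equivalent to Wiener measure.
\item (L\'evy's zero--one law.) If $G\in\mathcal F_\infty$, then $\PP(G\,|\,\mathcal F_t)\to\mathbf 1_G$ almost surely.
\item Let $Q$ be a continuous local martingale. Almost surely on the event that $Q$ is bounded, $Q$ converges and $\langle Q\rangle_\infty<\infty$. If $\langle Q\rangle_t\le Ct$, then $Q(t)/t\to0$ almost surely.
\item Suppose that an It\^o process with continuous coefficients vanishes throughout a time interval on an event $E$. Then its drift and diffusion coefficients vanish on that interval, almost surely on $E$. Indeed its bracket is constant there, hence so is its martingale part, and hence so is the integral of its drift.
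\end{enumerate}

\section{Invariance properties of trajectories}\label{app:inv}
Extend $f$ and $\sigma$ to the affine hull of $\mathcal S\times\mathcal Z$ by composing them with the nearest-point projection onto this convex set. The extensions are bounded, Lipschitz and tangent to the affine hull.

\begin{lemma}\label{lem:inv}
Assume \textup{\textbf{A0}(1)} for the simplified filter. Then $\mathcal S\times\mathcal Z$ and $\mathcal S\times\mathrm{int}(\mathcal Z)$ are almost surely invariant.
\end{lemma}
\begin{proof}
Suppose that $X$ is in $\mathcal S\times\mathcal Z$ and $\rho>0$. It\^o's formula reads
\[
d\log\det\rho=\Tr(\rho^{-1}d\rho)-\tfrac12\Tr(\rho^{-1}d\rho\,\rho^{-1}d\rho).
\]
By~\eqref{eq:sme}, the diffusion coefficients are bounded. The drift is a bounded term plus
\[
\sum_k\gamma_k(1-\eta_k)\Tr(\rho^{-1}L_k\rho L_k^*)\ge0 .
\]
The same holds for $\hat\rho$. For the simplified filter, \textbf{A0}(1) and the Lipschitz property give $\hat b_n\ge-Cq_n$ on $\mathcal D$. So $\log q_n$ also has bounded diffusion coefficients and a drift bounded below.

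None of these logarithms can tend to $-\infty$ in finite time. Hence the interior of $\mathcal S\times\mathcal Z$ is invariant. Its closure is invariant by continuity in the initial point. Applying the same bounds to the filter alone gives the second assertion.
\end{proof}

\end{document}
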